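# Input-output characterization of conductance-based neuronal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The internal current of a neuron is an operator with fading memory. It can be modeled by a black-box universal approximator or by a sum of Hodgkin–Huxley currents. We determine what the second option can represent when the number of channels and their kinetics are unrestricted. The answer depends only on the order $d$, the largest total gate exponent of a channel. An operator is a uniform limit of models of order $d$ if and only if certain alternating sums of $2^{d+1}$ voltage-clamp sweeps vanish. Protocols with $d$ voltage steps determine a model of order $d$, and protocols with $d-1$ steps do not. Unbounded exponents give a universal approximator, even with one gate per channel. For every fixed order, however, some reversible three-state Markov channel has an open probability that no model approximates appreciably better than a constant does.

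## I. Introduction

This paper asks which operators with fading memory [2] lie within reach of the Hodgkin–Huxley formalism [3], and which voltage-clamp experiments determine them. The question is prompted by Burghi, Schoukens and Sepulchre [1]. They view the internal current of a neuron as such an operator, and replace its conductance-based description by orthonormal filters followed by a neural network. They prove that this structure is universal, and ask for a more interpretable one that remains so. Their comparison leaves open whether the conductance-based formalism is itself universal, and what it misses if it is not.

Universality is classical for filters followed by a general readout [2], [4]. In a conductance-based model, each channel multiplies only a few gates, and the available results are narrower. Muça Cirone et al. [5, Theorem 4.3] describe the finite-horizon closure of diagonal gated recurrences with a linear readout. This corresponds to channels with a single gate raised to the first power. Limits of such recurrences on state-tracking tasks are studied in [6], [7]. Keener [8] reduces special Markov schemes to gate models through invariant manifolds. Concerning experiments, Walch and Eisenberg [9] study parameter identifiability for one isolated current. Sontag, Wang and Megretski [10] show that pulses, but not single steps, identify generic bilinear systems of a given dimension.

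We make three contributions, each valid for any number of channels and without genericity assumptions. We characterize the closure of the models of every order by identities that can be checked under voltage clamp. We find the exact number of voltage steps that determines a model. We also classify the Markov channels that are limits of models of bounded order. To our knowledge, these results are new.

Section II defines the model class. Section III states the results, and Section IV uses them to build a bursting neuron that appears passive in standard experiments. Proofs are collected in the Appendix.

## II. Problem statement

We use $\mathbb Z_+=\{0,1,\dots\}$ and $\mathbb N=\{1,2,\dots\}$. Voltages lie in a compact interval $V$ with nonempty interior. *Analytic* means real analytic on a neighborhood of $V$.

### A. Neurons and fading memory

As in [1], a single-compartment neuron with capacitance $c$, sampling period $t_s$ and applied current $i_k$ obeys

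$$c\,\frac{v_{k+1}-v_k}{t_s}=-F(v_k,v_{k-1},\dots)+i_k. \tag{1}$$

The argument of $F$ is a *history* $w=(w_0,w_1,\dots)\in V^{\mathbb Z_+}$, in which $w_j$ is the voltage $j$ samples ago. An ideal voltage clamp can impose any history.

Fading memory amounts to continuity of $F$ in the product topology [2]. We write $\mathcal F$ for the Banach space of these functions, with norm $\|F\|=\max_w|F(w)|$. Closures and distances refer to this norm.

### B. The order of a conductance-based model

Fix a nonempty open interval $\Lambda\subseteq(0,1)$.

**Definition 1.** A *gate* is a recursion $x_{k+1}=a(v_k)x_k+(1-a(v_k))\sigma(v_k)$, with an analytic *decay* $a:V\to\Lambda$ and an analytic *activation curve* $\sigma:V\to(0,1)$. Its bounded solution is the element of $\mathcal F$ given by

$$x(w)=\sum_{j\ge1}(1-a(w_j))\,\sigma(w_j)\prod_{i=1}^{j-1}a(w_i). \tag{2}$$

A time constant $\tau(v)$ gives $a=1-t_s/\tau$ under forward-Euler discretization, and $a=e^{-t_s/\tau}$ under exact sampling. Thus $\Lambda$ sets the admissible range of time constants. Our results hold for every choice of $\Lambda$.

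**Definition 2.** The space $\mathcal C_d$ of *conductance-based models of order at most $d$* consists of the finite sums of currents

$$\phi(w_0)\,x^{(1)}(w)\cdots x^{(r)}(w),\qquad 0\le r\le d,$$

where $\phi$ is analytic and the $x^{(l)}$ are gates, possibly repeated.

The squid axon model, with its products $m^3h$ and $n^4$, belongs to $\mathcal C_4$. The factor $\phi$ covers Ohmic driving forces $g(v-E)$, rectification and instantaneous gating. Its sign is unrestricted. If $V$ lies strictly between two reversal potentials, any $\phi$ is the sum of an inward and an outward current with positive instantaneous conductances.

For fixed $a$, formula (2) is linear in $\sigma$ and equals $1$ when $\sigma\equiv1$. We can therefore group the gates of a model by their distinct decays $a_\nu$ and eliminate affine dependencies within each group. This gives a *reduced form*

$$F(w)=P\big(w_0;(x_{\nu,s}(w))_{\nu,s}\big). \tag{3}$$

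Here $P$ is a polynomial of degree at most $d$ in the gates, with coefficients analytic in $w_0$. For each $\nu$, the functions $1,\sigma_{\nu,1},\sigma_{\nu,2},\dots$ are linearly independent.

### C. Characterization problem

We address the following problem: *describe $\overline{\mathcal C_d}$ in terms of voltage-clamp measurements, and find how many voltage steps are needed to distinguish the members of $\mathcal C_d$.* Measurements are assumed to be noise-free.

## III. Characterization results

### A. A voltage-clamp test for the order

A *window* is a finite interval $J\subset\mathbb N$. A permutation $\pi$ of $J$, extended by the identity, acts on $\mathcal F$ by $(R_\pi F)(w)=F(w\circ\pi)$.

**Definition 3.** An *$n$-window test* is an operator

$$T=(I-R_{\pi_1})\cdots(I-R_{\pi_n}),$$

where the $\pi_i$ are permutations of pairwise disjoint windows.

To measure $(TF)(w)$, one marks $n$ stretches of a voltage protocol and plays each in either its original or its rearranged order. The final currents of the $2^n$ sweeps are added with alternating signs. The capacitive term in (1) is common to all sweeps and cancels.

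**Theorem 1.** *Let $F\in\mathcal F$ and $d\ge0$. Then $F\in\overline{\mathcal C_d}$ if and only if $TF=0$ for every $(d+1)$-window test $T$. Moreover, every such test gives*

$$\operatorname{dist}(F,\mathcal C_d)\ge2^{-(d+1)}\|TF\|. \tag{4}$$

*Proof.* See Appendix A.

Thus 32 sweeps can refute all models of order four at once, without fitting any parameter. Conversely, every operator that these models cannot approximate is exposed by some set of 32 sweeps. The tests are an input-output counterpart of the products of commutators that generate the polynomial identities of triangular matrices [11].

### B. Exponents and universality

**Theorem 2.**

*(a) If a model has a reduced form of degree $m\ge1$ in the gates, it does not belong to $\overline{\mathcal C_{m-1}}$.*

*(b) The currents $\phi(w_0)x(w)^p$, where $p\in\mathbb Z_+$ and $x$ is a gate with constant decay and increasing activation curve, span a dense subspace of $\mathcal F$.*

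*Proof.* See Appendix B.

By (a), extra channels cannot compensate for smaller exponents. For instance, the squid axon model lies at a positive distance from all models of order three. By (b), the conductance-based formalism has the same approximation power as the structure of [1] once its exponents are free, even if each channel has a single kind of gate.

### C. The number of voltage steps

An *$m$-step history* is one with $w_j\ne w_{j+1}$ for at most $m$ indices $j$. It consists of an infinitely long holding potential followed by at most $m$ steps.

**Theorem 3.**

*(a) Two members of $\mathcal C_d$ that agree on all $d$-step histories are equal.*

*(b) For every $d\ge1$, two different members of $\mathcal C_d$ agree on all $(d-1)$-step histories. They can be chosen with Ohmic currents, positive conductances, constant decays and one common Boltzmann activation curve.*

*(c) For every $m$ and $\epsilon>0$, some $F\in\mathcal C_1$ has $\|F\|=1$ and $|F|\le\epsilon$ on all $m$-step histories.*

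*Proof.* See Appendix C.

Part (a) concerns the total current, so the channels need not be isolated or counted beforehand. Four steps suffice for every model of order four, and no smaller number does.

Part (c) shows that this determination is unstable when the number of channels is unbounded, however many steps are allowed. This supports the use of richer inputs, such as those in [1].

### D. Markov channels

An $N$-state *Markov channel* is a recursion $p_{k+1}=M(v_k)p_k$, where $M(v)$ is column-stochastic with analytic entries. We assume that all products of some fixed number of these matrices have positive entries. Then $M(w_1)\cdots M(w_n)p$ converges geometrically, uniformly in $w$, to a limit $p(w)$ that does not depend on the probability vector $p$. The *open probability* is $O(w)=o^\top p(w)$, where $o$ is the indicator vector of the open states.

Write $M_\omega$ for the product of the matrices along a finite word $\omega$ of voltages. Take the span of the vectors $p(w)$, and factor out the vectors annihilated by every $o^\top M_\omega$, including the empty word. Let $\bar M(v)$ be the maps induced on this quotient. They form the minimal realization of the channel.

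**Theorem 4.** *If the $\bar M(v)$, $v\in V$, are simultaneously triangularizable over $\mathbb C$, then $O\in\overline{\mathcal C_{N-1}}$. Otherwise, there are $C_1,C_2>0$ and $\theta_1,\theta_2\in(0,1)$ such that*

$$C_1\theta_1^{\,d}\le\operatorname{dist}(O,\mathcal C_d)\le C_2\theta_2^{\,d}\qquad\text{for all }d\ge0.$$

*Proof.* See Appendix D.

Three states already suffice for the second alternative. In (a) and (b) below, $M=I+t_sQ$ is the forward-Euler discretization of a rate matrix $Q$, with positive diagonal entries in $M$.

**Theorem 5.**

*(a) Consider the chain closed $\rightleftharpoons$ open $\rightleftharpoons$ inactivated, with positive rates. If the closed-to-open rate is nonconstant and the other rates are constant, then $O$ belongs to no $\overline{\mathcal C_d}$.*

*(b) For every $d$ and $\epsilon>0$, there is a three-state channel with*

$$\operatorname{dist}(O,\mathcal C_d)\ge\tfrac12-\epsilon .$$

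*Its rates are exponentials of affine functions of $v$, and it satisfies detailed balance at every voltage.*

*(c) For every $m$, two different positive combinations of three-state open probabilities agree on all $m$-step histories.*

*Proof.* See Appendix E.

The constant in (b) is optimal, since the constant prediction $1/2$ has error at most $1/2$. Part (c) shows that Theorem 3(a) has no analogue for channels with a bounded number of Markov states.

## IV. Example

We construct a neuron of order four that is indistinguishable from a passive membrane under single steps and under linearization, yet produces a prescribed burst.

Take gates $z_0,\dots,z_3$ with a common Boltzmann curve $\sigma$ and constant decays $a_j=a_0\rho^j\in\Lambda$, where $0<\rho<1$. Set

$$H=(z_0-z_1)(z_2-z_3)-(z_1-z_2)^2,$$

$$F=g(w_0-E)+\phi_1(w_0)H+\phi_2(w_0)H^2,\qquad 0<t_sg/c<1.$$

Appendix C shows that $H$ vanishes on all one-step histories. Its gradient in the gates also vanishes at every equilibrium. Hence, for any $\phi_1$ and $\phi_2$, all step responses and all equilibrium linearizations of $F$ are those of the leak $g(v-E)$. In particular, the neuron has no point of ultra-sensitivity in the sense of [1].

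Now let $\bar v_k$ be a waveform of period $K\ge4$ in the interior of $V$, such as a sampled burst. Along it,

$$z_j=\frac{1-a_j}{1-a_j^K}\sum_{l=1}^K a_j^{\,l-1}\sigma(\bar v_{k-l}).$$

The linear map from the values of $\sigma$ to $(z_0,\dots,z_3)$ has rank four, by the Vandermonde determinant. The value $h_k$ of $H$ at time $k$ is therefore an analytic function of the waveform that is not identically zero. After an arbitrarily small perturbation, every $h_k$ is nonzero and the $K$ voltages in a period are distinct.

Put $r_k=-c(\bar v_{k+1}-\bar v_k)/t_s-g(\bar v_k-E)$. By Hermite interpolation, choose polynomials with

$$\phi_1(\bar v_k)=\frac{2r_k}{h_k},\qquad \phi_2(\bar v_k)=-\frac{r_k}{h_k^2},\qquad \phi_1'(\bar v_k)=\phi_2'(\bar v_k)=0 .$$

Along the waveform, $\phi_1H+\phi_2H^2$ equals $r_k$ and has zero gradient in $(v,z)$. Thus $\bar v$ solves (1) with $i_k=0$. The Jacobians along this orbit are lower triangular with diagonal $(1-t_sg/c,a_0,\dots,a_3)$, so the orbit is locally exponentially stable.

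The interpolants have no physiological meaning. The example shows how much behavior step responses and linearizations can leave undetermined.

## V. Conclusion

The total gate exponent of a conductance-based model is an input-output invariant. It fixes both the operators that the formalism can approximate and the number of voltage steps that identify a model. Every bounded order is strictly less expressive than the structure of [1], and unbounded order closes the gap.

Our approximation results are qualitative and concern a fixed sampling period. They do not bound the number of channels or the size of the conductances. We have not settled whether Theorem 2(b) holds in continuous time. Gates driven by calcium concentration also lie outside the class studied here.

## Appendix: Proofs

We use two standard facts.

- **(I)** The sequences $n\mapsto\beta_1^{n_1}\cdots\beta_m^{n_m}$ on $\mathbb Z_+^m$, for distinct $\beta\in(0,1]^m$, are linearly independent.
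- **(SW)** The closure of a unital subalgebra of $\mathcal F$ contains every $G\in\mathcal F$ that takes equal values at any two histories not separated by the subalgebra. This is the Stone–Weierstrass theorem.

### A. Proof of Theorem 1

*Necessity.* Fix a test with windows $J_1,\dots,J_{d+1}$. If $j\notin J_i$, then $J_i$ lies entirely below or entirely above $j$, so the $j$th term of (2) is invariant under $\pi_i$. Each gate therefore splits as

$$x=x^{[0]}+x^{[1]}+\dots+x^{[d+1]}, \tag{5}$$

where $x^{[i]}$ collects the terms with $j\in J_i$ and $x^{[0]}$ collects the rest. The piece $x^{[i]}$ is invariant under every $\pi_l$ with $l\neq i$.

A product of $\phi(w_0)$ and at most $d$ pieces is invariant under at least one $\pi_l$. The factors of $T$ commute, so $T$ annihilates this product. Hence $T\mathcal C_d=0$. Since $\|T\|\le2^{d+1}$, necessity and (4) follow.

*Sufficiency.* Call $G\in\mathcal F$ *$r$-pinned* if there are indices $0=j_0<j_1<\dots<j_r$ such that $G$ depends only on $w_0,\dots,w_{j_r}$ and is symmetric in the variables of each gap $\{j_{l-1}+1,\dots,j_l-1\}$.

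*Step 1: every $r$-pinned function lies in $\overline{\mathcal C_r}$.* Let $\mathcal L$ be the closed span of the gates and the constants. Take polynomials $b,f$ and a point $\lambda_0\in\Lambda$. For $(\lambda,t)$ near $(\lambda_0,0)$, the function $a=\lambda e^{tf}$ maps $V$ into $\Lambda$. The series

$$\sum_{j\ge1}\lambda^{j-1}\,b(w_j)\exp\Big(t\sum_{i=1}^{j-1}f(w_i)\Big)$$

is (2) with $\sigma=b/(1-a)$. An affine rescaling puts this $\sigma$ into $(0,1)$, so the series belongs to $\mathcal L$.

Apply any bounded linear functional that vanishes on $\mathcal L$. The result is a power series in $\lambda$ that vanishes on an interval. Each coefficient therefore vanishes for small $t$ and, being entire in $t$, also for $t=1$. By the Hahn–Banach theorem,

$$y_{j,b,f}:=b(w_j)\exp\sum_{i=1}^{j-1}f(w_i)\ \in\ \mathcal L .$$

Consequently, $\phi(w_0)\prod_{l=1}^r y_{j_l,b_l,f_l}\in\overline{\mathcal C_r}$. For fixed $j_1,\dots,j_r$, these products span a unital algebra.

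Two histories not separated by this algebra have the same $w_0$, the same $w_{j_l}$, and the same power sums of $w_1,\dots,w_{j_l-1}$, for every $l$. They thus have the same multiset of values in each gap. Now (SW) proves the claim.

*Step 2: a decomposition of the identity.* Write $(i,j]=\{i+1,\dots,j\}$. Let $S_{i,j}$ be the average of $R_\pi$ over the permutations of $(i,j]$, with $S_{i,i}=I$. For $i<j$, put $D_{i,j}=S_{i,j-1}-S_{i,j}$.

Functions in the range of $D_{i,j}$ are symmetric in the variables indexed by $(i,j-1]$. Also, $D_{i,j}$ is a combination of operators $R_\pi$ whose coefficients sum to zero. It is therefore a linear combination of one-window tests with window $(i,j]$.

Telescoping gives $I=S_{i,n}+\sum_{j=i+1}^nD_{i,j}$. Start with $i=0$, and repeatedly insert this identity after the last factor $D$. This yields

$$I=\sum_{r\ge0}\ \sum_{0=j_0<j_1<\dots<j_r\le n}D_{j_0,j_1}\cdots D_{j_{r-1},j_r}\,S_{j_r,n}. \tag{6}$$

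Within each term, the factors act on disjoint intervals and commute.

*Step 3: use of fading memory.* Suppose that all $(d+1)$-window tests annihilate $F$. Fix $\bar u\in V$ and put

$$F_n(w)=F(w_0,\dots,w_n,\bar u,\bar u,\dots).$$

By uniform continuity, $F_n\to F$ in norm. Also $F_0\in\overline{\mathcal C_0}$. It suffices to show that $G=F_{n+1}-F_n$ lies in $\overline{\mathcal C_d}$ for each $n\ge0$.

For $N>n+1$, let $\pi_N$ exchange $n+1$ and $N$, and regard it as a permutation of the window $(n,N]$. With $\tilde w=(w_0,\dots,w_{n+1},\bar u,\bar u,\dots)$, continuity gives

$$G(w)=\lim_{N\to\infty}\big((I-R_{\pi_N})F\big)(\tilde w).$$

If $T$ is a $d$-window test with windows in $(0,n]$, then $T(I-R_{\pi_N})$ is a $(d+1)$-window test. Hence $TG=0$. For $d=0$, this reads $G=0$.

For $d\ge1$, apply (6) to $G$. The terms with $r\ge d$ vanish. Every remaining term is $(r+1)$-pinned, with $j_{r+1}=n+1$ and $r+1\le d$. Step 1 completes the proof. ∎

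### B. Proof of Theorem 2

(a) Choose $\bar u\in V$ at which the distinct analytic functions $a_\nu$ take distinct values. Consider the history

$$w=(w_0,\ \bar u^{[n_1]},u_1,u_1',\ \dots,\ \bar u^{[n_m]},u_m,u_m',\ \bar u,\bar u,\dots),$$

where $u^{[n]}$ denotes $n$ repetitions of $u$. Let $T$ be the $m$-window test whose $i$th permutation exchanges the positions of $u_i$ and $u_i'$.

By (5), the exchanges change the vector of gates additively. By (2), the $i$th exchange subtracts the vector $\delta_i$ with components

$$\kappa_{i,\nu}\,a_\nu(\bar u)^{n_1+\dots+n_i}\big(\sigma_{\nu,s}(u_i)-\sigma_{\nu,s}(u_i')\big),$$

where

$$\kappa_{i,\nu}=(1-a_\nu(u_i))(1-a_\nu(u_i'))\prod_{l<i}a_\nu(u_l)a_\nu(u_l')>0.$$

Since $P$ has degree $m$, the value $(TF)(w)$ is the $m$th derivative of $P$ in the directions $\delta_1,\dots,\delta_m$.

Suppose $F\in\overline{\mathcal C_{m-1}}$, so that this value is always zero. Distinct tuples $(\nu_1,\dots,\nu_m)$ give distinct geometric sequences $n\mapsto\prod_i a_{\nu_i}(\bar u)^{n_1+\dots+n_i}$. By (I), every tuple satisfies

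$$\sum_{s_1,\dots,s_m}\frac{\partial^mP(w_0)}{\partial x_{\nu_1,s_1}\cdots\partial x_{\nu_m,s_m}}\prod_{i=1}^m\big(\sigma_{\nu_i,s_i}(u_i)-\sigma_{\nu_i,s_i}(u_i')\big)=0 .$$

For fixed $\nu$ and $u'$, the functions $\sigma_{\nu,s}-\sigma_{\nu,s}(u')$ are linearly independent. Varying the $u_i$ separately shows that all $m$th derivatives of $P$ vanish at every $w_0$. This contradicts the degree of $P$.

(b) Let a bounded linear functional $\mu$ annihilate the stated currents. For constant $a$, a gate equals $(1-a)\sum_{j\ge1}a^{j-1}\sigma(w_j)$. Thus $\mu(\phi x^p)$ is analytic in $|a|<1$. It vanishes on $\Lambda$, and hence at $a=1/3$.

Let $\sigma_0:V\to(0,1)$ be affine and strictly increasing. For any polynomial $f$, the curve $\sigma_0+tf$ is admissible for small $t$. Taking the coefficient of $t^p$ gives

$$\mu(\phi X_f^p)=0,\qquad X_f(w)=\sum_{j\ge1}3^{-j}f(w_j).$$

It follows that $\mu$ annihilates the functions $\phi(w_0)e^{X_f}$, which span a unital algebra.

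This algebra separates histories, by a digit encoding like the one used for Kolmogorov superpositions in [12]. Indeed, $\phi$ separates different values of $w_0$. If $w$ and $w'$ first differ at $j\ge1$, choose a continuous $f:V\to[0,1]$ with $f(w_j)=1$ and $f(w_j')=0$. Then $X_f(w)-X_f(w')\ge3^{-j}/2$, and a nearby polynomial also separates them. By (SW), $\mu=0$, which proves density. ∎

### C. Proof of Theorem 3

Every $m$-step history has the form

$$w=(u_1,\ u_1^{[n_1]},\dots,u_m^{[n_m]},\ u_{m+1},u_{m+1},\dots),\qquad n\in\mathbb Z_+^m. \tag{7}$$

Solving the gate recursion along it gives

$$x(w)=\sigma(u_1)+\sum_{i=1}^m\big(\sigma(u_{i+1})-\sigma(u_i)\big)\prod_{l=1}^i a(u_l)^{n_l}. \tag{8}$$

(a) Put the difference of the two models in reduced form (3). Suppose $P\ne0$, and let $m\le d$ be its degree. Constant histories rule out $m=0$.

Substitute (8) into $P$. The result is a polynomial of degree at most $m$ in the quantities

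$$\chi_{i,\nu}=\prod_{l\le i}a_\nu(u_l)^{n_l},$$

with coefficients that are analytic in $u$ and independent of $n$.

To a monomial $\prod\chi_{i,\nu}^{e_{i,\nu}}$, assign the *type* $(A_1,\dots,A_m)$, where $A_i$ is the function $\prod_\nu a_\nu^{e_{i,\nu}}$. The monomial equals $\prod_l B_l(u_l)^{n_l}$, with $B_l=A_l\cdots A_m$. Different types give different tuples of functions $(B_l)$.

By analyticity, they also give different points $(B_l(u_l))_l$ whenever $u_1,\dots,u_m$ avoid a finite subset of $V$. By (I), the coefficients of the monomials of each type sum to zero for these $u$. By continuity, they do so for all $u$.

Consider the type $(a_{\nu_1},\dots,a_{\nu_m})$. No $a_\nu$ equals $1$, so a monomial of this type has at least one factor for each $i$. Its degree is at most $m$, so it has exactly one. Since the $a_\nu$ are distinct, the only such monomial is $\chi_{1,\nu_1}\cdots\chi_{m,\nu_m}$. This holds whatever multiplicative relations exist among the decays. Its coefficient must vanish:

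$$\sum_{s_1,\dots,s_m}\frac{\partial^mP(u_1)}{\partial x_{\nu_1,s_1}\cdots\partial x_{\nu_m,s_m}}\prod_{i=1}^m\big(\sigma_{\nu_i,s_i}(u_{i+1})-\sigma_{\nu_i,s_i}(u_i)\big)=0 .$$

The level $u_{m+1}$ occurs only in the last factor. By linear independence, we may fix $s_m$ and delete that factor. Then $u_m$ occurs only in the last remaining factor, and we repeat the argument down to $u_2$. All $m$th derivatives of $P$ vanish at every $u_1$, a contradiction.

(b) We use the Hankel rank condition familiar from Prony's method. Take gates $z_0,\dots,z_{2d-1}$ with a common Boltzmann curve and constant decays $a_0\rho^j\in\Lambda$, where $0<\rho<1$. Define

$$H_d=\det\,[\,z_{i+j}-z_{i+j+1}\,]_{i,j=0}^{d-1}.$$

On the history (7), put $N_l=n_1+\dots+n_l$ and $r_l=\rho^{N_l}$. Formula (8) gives

$$z_j-z_{j+1}=\sum_{l=1}^m\gamma_lr_l^{\,j},\qquad \gamma_l=a_0^{N_l}(1-r_l)\big(\sigma(u_{l+1})-\sigma(u_l)\big).$$

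The Hankel matrix has rank at most $m$, so $H_d=0$ when $m<d$. For $m=d$, all $n_l=1$ and distinct levels,

$$H_d=\prod_l\gamma_l\prod_{l<l'}(r_l-r_{l'})^2\ne0.$$

Write $H_d=H_d^+-H_d^-$, where both polynomials have positive coefficients. The required models are $(w_0-E)H_d^+$ and $(w_0-E)H_d^-$.

(c) The function $\prod_{1\le i<j\le m+2}(w_i-w_j)^2$ is nonzero and $1$-pinned, with $j_1=m+3$. It therefore lies in $\overline{\mathcal C_1}$. It vanishes on $m$-step histories, which take at most $m+1$ values. Approximating it in $\mathcal C_1$ and normalizing proves the claim. ∎

### D. Proof of Theorem 4

Every value of an $n$-window test of $O$ has the form

$$\bar o^\top\bar M_{\omega_1}Z_1\cdots\bar M_{\omega_n}Z_n\,\bar p(w),\qquad Z_i=\bar M_{\eta_i}-\bar M_{\eta_i'}, \tag{9}$$

where $\eta_i'$ is a rearrangement of the word $\eta_i$. Conversely, every such expression is a test value.

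In a common triangular basis, each $Z_i$ is strictly triangular. The dimension is at most $N$, so (9) vanishes for $n=N$. Theorem 1 gives $O\in\overline{\mathcal C_{N-1}}$.

For the other case we use Radjavi's theorem [13]: a family of complex matrices is simultaneously triangularizable if and only if the trace of every finite product of its members is independent of the order of the factors. Hence some $Z=\bar M_\eta-\bar M_{\eta'}$ has nonzero trace, and so has spectral radius $\theta>0$.

By construction, the vectors $\bar p(w)$ span the quotient space, and the covectors $\bar o^\top\bar M_\omega$ span its dual. Choose a basis from each family. The maximum of $|\bar o^\top\bar M_\omega X\bar p(w)|$ over these bases is a norm on matrices $X$. At $X=Z^{d+1}$ it is at least $C\theta^{d+1}$, with $C>0$ independent of $d$. Equations (9) and (4) give the lower bound.

For the upper bound, the truncation $O(w_0,\dots,w_d,\bar u,\bar u,\dots)$ is $d$-pinned and converges geometrically to $O$. ∎

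### E. Proof of Theorem 5

(a) Let $\alpha(v)$ and $\beta$ be the rates from closed to open and back. Let $\gamma$ and $\delta$ be the rates from open to inactivated and back. On the plane $\Sigma$ of zero-sum vectors, in the closed and inactivated coordinates,

$$Q(v)=-\begin{pmatrix}\alpha(v)+\beta&\beta\\ \gamma&\gamma+\delta\end{pmatrix}.$$

Choose $u,u'$ with $\alpha(u)\ne\alpha(u')$. On $\Sigma$, the commutator $Z=M(u)M(u')-M(u')M(u)$ has determinant $t_s^4(\alpha(u)-\alpha(u'))^2\beta\gamma\ne0$.

The differences $p(w)-p(w')$ span a subspace of $\Sigma$ that is invariant under every $M(v)$. It is nonzero, since the steady states at $u$ and $u'$ differ. It is not a line, since $Z$ would vanish on that line. Hence it equals $\Sigma$.

As $o^\top$ is nonzero on $\Sigma$, for every $d$ some test value $o^\top Z^{d+1}p(w)$ is nonzero. Theorem 1 applies.

(b) We make the channel compute a parity, the classical obstruction to low-degree approximation [14]. Rescale the voltage so that $V=[-1,1]$. For $L>0$ and $\kappa=e^{-L}/(4t_s)$, let the rate $q_{ij}$ from state $i$ to state $j$ be

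$$q_{12}=\kappa e^{-Lv},\qquad q_{23}=\kappa e^{L/2},\qquad q_{31}=\kappa e^{Lv},$$

$$q_{21}=q_{32}=q_{13}=\kappa e^{L/6}.$$

State 1 is open. The matrix $M$ has positive entries. The products of the rates in the two directions around the cycle agree, so detailed balance holds.

At $v=-1,0,1$, the largest rate $q$ is $q_{12},q_{23},q_{31}$, respectively. Every other rate is at most $qe^{-L/3}$. Let $\mathsf A,\mathsf B,\mathsf C$ be pulses at these voltages, each lasting $\lceil L/(t_sq)\rceil$ samples.

In the induced $\ell_1$ norm, deleting the smaller rates changes $M$ by at most $4t_sqe^{-L/3}$. It changes the matrix of a whole pulse by at most $4(L+1)e^{-L/3}$. After this deletion, the remaining transition fails to occur from its source state with probability at most $e^{-L}$. As $L\to\infty$, the pulses therefore converge to the deterministic maps

$$\mathsf A:1\mapsto2,\qquad\mathsf B:2\mapsto3,\qquad\mathsf C:3\mapsto1,$$

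each of which fixes the other two states.

Read words chronologically. In the limit, $\mathsf{ABC}$ sends every state to 1. The word $\mathsf{BACBAC}$ fixes states 1 and 2, while its rearrangement $\mathsf{BBAACC}$ exchanges them.

Apply $\mathsf{ABC}$, followed by $d+1$ windows that each contain one of these two words. The final open probability tends to 1 if an even number of windows is rearranged, and to 0 otherwise. The test value tends to $2^d$, and (4) proves the claim.

(c) Again take $V=[-1,1]$, and use the coordinates $\xi=(p_1-\frac13,p_2-\frac13)^\top$. The map $\xi\mapsto\xi/2$ corresponds to a stochastic matrix with positive entries. So does every sufficiently close affine map.

Let $U(t)=I+te_1e_2^\top$ and $W=\frac12I+\epsilon e_2e_1^\top$. For small $\epsilon>0$ and all $|\theta|\le1$, the recursion

$$\xi_{k+1}=\epsilon v_ke_2+U(\theta v_k)\,W\,U(-\theta v_k)\,(\xi_k-\epsilon v_ke_2)$$

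therefore defines a three-state channel. Let state 1 be open. On the history (7), the open probability is

$$O_\theta=\tfrac13+\epsilon\sum_{i=1}^m(u_{i+1}-u_i)\,e_1^\top U(\theta u_1)W^{n_1}U(\theta(u_2-u_1))W^{n_2}\cdots W^{n_i}U(-\theta u_i)\,e_2 .$$

This is a polynomial in $\theta$ of degree at most $m+1$. When $m\ge1$ and all $n_l=1$, the coefficient of $\theta^{m+1}$ is

$$-\epsilon^{m+1}u_1u_m\prod_{l=1}^m(u_{l+1}-u_l),$$

which is nonzero for suitable levels.

A finite difference of order $m+2$ in $\theta$ thus vanishes on all $m$-step histories, but not on all $(m+1)$-step histories. Its positive and negative terms give the two required combinations. ∎
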